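# Safe Steps versus Safe Trajectories in Online CMDPs with Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online episodic *Constrained Markov Decision Processes* (CMDPs) with adversarial constraints and bandit feedback. Stradi et al. (2025a) obtain $\widetilde{\mathcal O}(\sqrt T)$ violation and $\widetilde{\mathcal O}(\sqrt T)$ $\alpha$-regret against the unconstrained optimum. Their adversarial violation allows cancellations across episodes, and their Slater's parameter is measured at the worst state-action pair. We determine when the cancellations can be removed.

Under their parameter, the optimal *positive* violation is $\Theta(L|X||A|)$, independent of $T$, with the same $\alpha$. Our main result shows that this guarantee collapses once the margin is averaged over the steps of a trajectory. Even if one deterministic path is strictly safe in every episode, every algorithm has positive violation or $\alpha$-regret at least $T/\mathrm{polylog}(T)$ on a CMDP of polylogarithmic size. Settling for a smaller $\alpha$ improves the rate only to $T^{1-\Theta(1/\ln(|X||A|))}$. One algorithm matches both lower bounds up to the constants in the exponents.

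## 1 Introduction

In a CMDP (Altman, 1999), an agent collects rewards while keeping its expected costs below a threshold. In the online problem, it learns the environment over $T$ episodes and is judged by its regret and its constraint violation. When constraints are stochastic, both can be of order $\sqrt T$ (Efroni et al., 2020). This holds even for the *positive* violation, where a safe episode cannot offset an unsafe one.

When constraints are adversarial, sublinear violation is incompatible with no regret against the best policy that is feasible on average (Mannor et al., 2009). One therefore competes with a fraction $\alpha$ of the optimum, determined by a Slater's parameter $\rho$. Primal-dual methods define $\rho$ through the expected cost of a policy (Stradi et al., 2025b). Stradi et al. (2025a) require the margin at every state-action pair the policy visits, which they regard as a slight strengthening. They obtain $\alpha=\rho/(1+\rho)$ against the unconstrained optimum, with bounds free of $1/\rho$.

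Their positive violation bound covers stochastic constraints only. For adversarial constraints, $\widetilde{\mathcal O}(\sqrt T)$ positive violation is known under *full* feedback, provided some policy is feasible in every episode (Sinha and Vaze, 2024; Yu et al., 2026). We ask whether bandit feedback suffices, and whether the definition of $\rho$ matters. Appendix A discusses further related works and the origin of our tools.

### 1.1 Original Contributions

We compare three margins: the *pair* margin of Stradi et al. (2025a), the *path* margin, which concerns the total cost of each trajectory, and the usual *mean* margin. Table 1 shows that they lead to very different problems.

| Margin | Ratio $\alpha$ | Optimal positive violation | Results |
|---|---|---|---|
| Pair | full | $\Theta(L\lvert X\rvert\lvert A\rvert)$ | Theorem 4.1 |
| Path | below full | $L\,T^{1-\Theta(1/\ln(\lvert X\rvert\lvert A\rvert))}$ | Theorems 4.4, 4.5 |
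| Path | full | $L\,T/(\ln T)^{\Theta(1)}$ | Theorems 4.3, 4.5 |
| Mean | any | $\Omega(T)$ | Proposition 4.7 |

*Table 1: Adversarial constraints with bandit feedback. "Full" means $\rho/(1+\rho)$ for the margin of the row. Corollary 4.6 gives the parameter ranges of the two middle rows.*

The first row improves the $\widetilde{\mathcal O}(L|X|\sqrt{|A|T})$ adversarial violation of Stradi et al. (2025a) in both rate and metric. Our algorithm is specific to the adversarial setting, and this is unavoidable (Proposition 4.8).

The third row is our main result. It excludes every bound of the form $\mathrm{poly}(L,|X|,|A|)\,T^{1-c}$, already with one constraint, known deterministic transitions and exactly observed costs. At margin zero it concerns the violation alone. The construction hides a safe path among occasionally unsafe ones by means of an indeterminate moment problem in two variables.

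## 2 Preliminaries

### 2.1 Constrained Markov Decision Processes

A loop-free CMDP has states $X$, partitioned into layers $X_0=\{x_0\},\dots,X_L=\{x_L\}$, actions $A$, and an unknown transition function $P$. We write $N=|X||A|$. The adversary fixes in advance rewards $r_t\in[0,1]^{X\times A}$ and costs $g_{t,i}\in[-1,1]^{X\times A}$, for $t\in[T]$ and $i\in[m]$.

In each episode, the learner selects a distribution over Markov policies, draws one and follows it. It observes its trajectory and the rewards and costs of the visited pairs. We denote by $q^\pi$ the occupancy measure of a policy $\pi$, and by $q_t$ that of the distribution selected in episode $t$.

**Remark 2.1 (On mixtures).** Stradi et al. (2025a) select a single Markov policy. We allow mixtures, as Stradi et al. (2025c) do. Our algorithms use this freedom, and our lower bounds hold with or without it.

### 2.2 Margins and Baseline

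Let $\mathcal T(\pi)$ be the set of trajectories of positive probability under $\pi$, and let $g(\tau)$ be the total cost of a trajectory $\tau$. Define

$$
\begin{aligned}
\rho_{\rm pair}&=\max_\pi\min_{t,i}\min_{\tau\in\mathcal T(\pi)}\min_{(x,a)\in\tau}-g_{t,i}(x,a),\\
\rho_{\rm path}&=\max_\pi\min_{t,i}\min_{\tau\in\mathcal T(\pi)}-g_{t,i}(\tau)/L,\\
\rho_{\rm mean}&=\max_\pi\min_{t,i}\,-g_{t,i}^\top q^\pi/L .
\end{aligned}
$$

Then $\rho_{\rm pair}\le\rho_{\rm path}\le\rho_{\rm mean}$. The first two maxima are attained by deterministic policies. For $L=1$ they coincide with the margin of the safest arm, used by Bernasconi et al. (2024).

We set $\alpha(\rho)=\rho/(1+\rho)$. The $\alpha$-regret is

$$\alpha\text{-}R_T=\alpha\max_\pi\sum_{t=1}^T r_t^\top q^\pi-\sum_{t=1}^T r_t^\top q_t .$$

### 2.3 Constraint Violation

The violation and the positive violation are

$$V_T=\max_{i}\sum_{t=1}^T g_{t,i}^\top q_t,\qquad \mathcal V_T=\max_{i}\sum_{t=1}^T\big[g_{t,i}^\top q_t\big]^+\ \ge V_T .$$

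All our bounds are in expectation. Each lower bound uses a random instance whose every realization has the stated margin. Averaging then yields a fixed hard instance for the given algorithm.

## 3 Algorithms and Hard Instances

Both of our algorithms call an unconstrained learner $\mathfrak A$ whose expected regret is at most $\mathcal R_T$ on every fixed reward sequence of length at most $T$. The algorithm of Jin et al. (2020) gives $\mathcal R_T=\widetilde{\mathcal O}(L|X|\sqrt{|A|T})$ with unknown transitions and bandit feedback.

### 3.1 Algorithm for the Pair Margin

The table $Q(x,a)$ is an optimistic estimate of the largest single cost that cannot be avoided once $a$ is played in $x$.

> **Algorithm 1.** Initialize $Q\equiv-1$. In episode $t$:
> 1. Set $W(x)=\min_aQ(x,a)$, with $W(x_L)=-1$, and $\widehat\rho_t=-W(x_0)$.
> 2. With probability $\alpha(\widehat\rho_t)$, let $\mathfrak A$ play the episode and receive its feedback.
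> 3. Otherwise, play $x\mapsto\arg\min_aQ(x,a)$. Then, for each observed step $(x,a,x')$ and with $W$ as in Step 1, set
> $$Q(x,a)\leftarrow\max\{Q(x,a),\ \max_i g_{t,i}(x,a),\ W(x')\}.$$

### 3.2 Algorithm for the Path Margin

Algorithm 2 receives a target $\rho\in[0,1)$ and penalizes a high power of the trajectory cost. Let

$$d=\Big\lfloor\frac{\ln T}{8\ln(3N)}\Big\rfloor,\qquad \varepsilon=T^{-1/4},\qquad n_0=\big\lceil L^2\varepsilon^{-2}(|X|+\ln(NT))\big\rceil .$$

For $\mathbf e\in(X\times A)^d$, write $\mathbf e\subseteq\tau$ if all its entries lie on $\tau$. In that case, a learner following $\tau$ observes

$$c_t(\mathbf e)=\frac1m\sum_{i=1}^m\prod_{j=1}^d\frac{1+\rho+g_{t,i}(e_j)}{L}\in[0,3^d].$$

> **Algorithm 2.** Give each episode to $\mathfrak A$ independently with probability $\alpha(\rho)$. On the other episodes, run the following two phases.
>
> *Model phase.* A pair is *known* after $n_0$ visits. Let $\widehat P$ be the empirical distribution of the first $n_0$ transitions on known pairs, and arbitrary elsewhere. While some deterministic policy meets an unknown pair with $\widehat P$-probability above $2\varepsilon$, play such a policy.
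>
> *Hedge phase.* Let $\widehat\phi_\pi(\mathbf e)$ be the $\widehat P$-probability that $\mathbf e\subseteq\tau$ under $\pi$, and let $\pi_{\mathbf e}$ maximize it over deterministic policies. Run Hedge over deterministic policies. With probability $1-\varepsilon$, play its distribution and feed it $\widehat\ell_t=0$. Otherwise, draw $\mathbf e$ uniformly, play $\pi_{\mathbf e}$, observe $\tau_t$, and feed it
> $$\widehat\ell_t(\pi)=\frac{N^d}{\varepsilon}\,\frac{\widehat\phi_\pi(\mathbf e)}{\widehat\phi_{\pi_{\mathbf e}}(\mathbf e)}\,c_t(\mathbf e)\,\mathbb I\{\mathbf e\subseteq\tau_t\},\qquad\text{with } 0/0=0 .$$

This algorithm is not computationally efficient. Its purpose is to show that our lower bounds have the right form.

### 3.3 Chain Instances

Let $(Y,Z)$ be a random pair of vectors in $[-1,1]^L$. Its *chain instance* has one state per layer, $K$ actions and one constraint. A *hidden path* $a^\star\in[K]^L$ is drawn uniformly. Each episode uses an independent copy of $(Y,Z)$. At step $j\in[L]$, action $a_j^\star$ costs $Z_j$. Every other action is a *decoy* and costs $Y_j$.

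If the learner plays the hidden actions with probabilities $h\in[0,1]^L$, the cost of its occupancy measure is

$$\Lambda(h)=\mathbf 1^\top Y+h^\top(Z-Y).$$

If its trajectory agrees with $a^\star$ exactly on $S\subseteq[L]$, it observes the *hybrid* $Y^S$, which equals $Z$ on $S$ and $Y$ elsewhere. We call $(Y,Z)$ *$(k,\eta)$-hiding* if the laws of $Y^S$ and $Y$ are within total variation $\eta$ whenever $|S|\le k$.

## 4 Theoretical Results

We go from the strongest assumption to the weakest. All proofs are in Appendix B.

### 4.1 Pair Margin

**Theorem 4.1.** *If $\rho_{\rm pair}\ge0$, Algorithm 1 guarantees, with $\alpha=\alpha(\rho_{\rm pair})$,*

$$\mathbb E[\mathcal V_T]\le 2L|X||A|,\qquad \mathbb E[\alpha\text{-}R_T]\le\mathcal R_T .$$

*Conversely, let $L\ge12$, $|X|\ge3L$ and $|A|\ge8$. Every algorithm has $\mathbb E[\mathcal V_T]=\Omega(L\min\{T,|X||A|\})$ on some instance with $\rho_{\rm pair}=1$.*

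Intuitively, any excess cost can be blamed on a single entry of $Q$, and each entry can rise by at most $2$ overall.

### 4.2 Path Margin

Under the path margin, no single pair need be responsible for an unsafe episode. We look for a hiding pair in which $\mathbf 1^\top Z$ is never positive, while $\mathbf 1^\top Y$ often is.

Matching the moments of the two totals is not enough. A hybrid consists mostly of decoys, so it tells the learner whether the episode is unsafe. The learner can then examine candidate actions *conditionally* on that event. The next lemma matches all moments even under this conditioning. In it, $u$ and $u'$ are the amounts saved by the decoys and by the hidden path, and $\sigma$ is a random scale.

**Lemma 4.2.** *There is a constant $b\in(0,1/8)$ with the following property. Let $\sigma\ge1$ have density proportional to $\sigma^2e^{-\sigma^{2b}/2}$. Given $\sigma$, let $u,u'$ be independent with law $\mathcal N(\sigma^{1+b},\sigma^2)$. Then there is a measurable $f(u,u',\sigma)\in[0,2]$, vanishing on $\{u'<0\}$, such that*

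$$\mathbb E[fF]=\mathbb E[F]$$

*for every integrable $F(u,u',\sigma)$ that is a polynomial in $(u',\sigma)$ for each fixed $u$.*

Reweighting by $f$ thus removes every outcome in which the hidden path is unsafe, and it leaves the law of $u$ unchanged. This leads to our main result.

**Theorem 4.3.** *There is an absolute constant $C$ such that the following holds for every $\rho\in[0,1)$ and all $T\ge T_0(\rho)$. For every algorithm, there is an instance with one constraint, known rewards, known deterministic transitions, $L,|X|,|A|\le(\ln T)^C$ and $\rho_{\rm path}\ge\rho$, on which*

$$\max\big\{\mathbb E[\mathcal V_T],\ \mathbb E[\alpha(\rho)\text{-}R_T]\big\}\ \ge\ \frac{T}{(\ln T)^C}.$$

*For $\rho=0$, the bound holds for $\mathbb E[\mathcal V_T]$ alone.*

The proof spreads $u$ and $u'$ over the steps as independent Gaussian increments, so that all hybrids have the same law before reweighting. It then adds to both paths a large Gaussian mask whose entries nearly sum to zero. The mask barely changes total costs, but it makes a hybrid with few hidden entries depend on $(u',\sigma)$ almost only through low-degree polynomials. By Lemma 4.2, these cannot detect $f$. The pair margin forbids such a mask, which explains the contrast with Theorem 4.1.

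Keeping part of the margin in reserve helps, but it does not restore a bound of the form $\mathrm{poly}(L,|X|,|A|)\,T^{1-c}$. The next result holds even if rewards are ignored.

**Theorem 4.4.** *For every $\rho\in[0,1)$ there is $C_\rho$ such that the following holds for $T\ge n\ge C_\rho$. For every algorithm, there is a chain instance with $n$ actions, $L\le C_\rho\ln T/\ln n$ and $\rho_{\rm path}\ge\rho$, on which*

$$\mathbb E[\mathcal V_T]\ge\tfrac14\,L\,T^{1-C_\rho/\ln n}.$$

Both lower bounds are complemented by the following guarantee.

**Theorem 4.5.** *Let $\Delta=\rho_{\rm path}-\rho\ge0$ and $T\ge(3N)^8$. Without knowing $\Delta$, Algorithm 2 guarantees $\mathbb E[\alpha(\rho)\text{-}R_T]\le\mathcal R_T$ and*

$$\mathbb E[\mathcal V_T]\le mLT\,\frac{e^{-\Delta d}}{d}+\widetilde{\mathcal O}\big(mL^3N^2T^{7/8}\big).$$

Substituting $d=\Theta(\ln T/\ln N)$ and comparing with Theorems 4.3 and 4.4 gives the following rates.

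**Corollary 4.6.** *Fix $0\le\rho\le\rho'<1$ and a sufficiently large constant $C$. Let $\mathfrak M$ be the minimax value of $\frac1L\max\{\mathbb E[\mathcal V_T],\mathbb E[\alpha(\rho)\text{-}R_T]\}$ over instances with $m=1$, $|X|,|A|\le n$ and $\rho_{\rm path}\ge\rho'$. For large $n$:*

- *if $\rho=\rho'$ and $n=(\ln T)^C$, then $\mathfrak M=T/(\ln T)^{\Theta(1)}$;*
- *if $\rho<\rho'$ and $n^C\le T\le e^n$, then $\mathfrak M=T^{1-\Theta(1/\ln n)}$.*

We do not determine the constants in these exponents, and the one in Theorem 4.3 is large.

### 4.3 Mean Margin and Stochastic Setting

Two elementary facts complete the picture. The first concerns the usual Slater's condition.

**Proposition 4.7.** *Let $\rho\in[0,1)$, $L=1$ and $|A|=n^2$. Every algorithm has $\mathbb E[\mathcal V_T]\ge(\frac{1-\rho}2-\frac2n)T$ on some instance with $\rho_{\rm mean}\ge\rho$.*

The second shows that the $\sqrt T$ adversarial violation of Stradi et al. (2025a) is forced by their stochastic guarantee.

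**Proposition 4.8.** *Suppose that, under i.i.d. costs, an algorithm always has expected regret at most $T/4$ against policies feasible for the mean costs. Then $\mathbb E[\mathcal V_T]\ge3T/8$ on some instance with $\rho_{\rm pair}\ge0$, and $\mathbb E[V_T]\ge\sqrt T/8$ on some such instance.*

## A Additional Related Works

### A.1 Positive Violation with Partial Feedback

The closest lower bounds are those of Aggarwal (2026), for online convex optimization with *noisy* constraint values. There, the larger of regret and positive violation is $\Omega(T)$ when the noise law is unknown. Under Gaussian noise, one-dimensional moment matching gives $\Omega(T(\ln\ln T/\ln T)^2)$. Proposition 4.8 adapts the two-instance arguments of that paper.

Theorem 4.3 concerns a different obstruction. Our learner sees every cost it incurs exactly, so for $L=1$ the violation is bounded by Theorem 4.1. The difficulty lies in finding the safe path, and at $\rho=0$ it persists without any regret requirement.

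For bandits, Stradi et al. (2026) bound the positive violation by $\widetilde{\mathcal O}(\sqrt T+C)$. Here $C$ measures the non-stationarity of the constraints and may be linear in $T$. Xiong et al. (2023) and Zuo et al. (2026) study stochastic step-wise constraints. The update in Algorithm 1 is a real-valued counterpart of their safe-set recursion.

### A.2 Moment Methods

Kwon et al. (2023) hide an action sequence by moment matching in reward-mixing MDPs, and learn such MDPs from moments along tuples of pairs. Our chain instances and Algorithm 2 follow these ideas. Han et al. (2021) use a related lifting of polynomial rewards. The model phase follows Kearns and Singh (2002).

The link between limited independence and the moment problem appears in Benjamini et al. (2012). The passage from matching moments to close Gaussian mixtures is standard (Wu and Yang, 2020). The logarithmic integral in Lemma 4.2 is the classical tool behind Krein's indeterminacy criterion (Koosis, 1988). To our knowledge, the conditional statement of that lemma and its embedding in a CMDP are new.

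## B Omitted Proofs and Lemmas of Section 4

### B.1 Results on the Pair Margin

**Proof of Theorem 4.1.** *Optimism.* Let $\pi^\diamond$ be a deterministic policy attaining $\rho_{\rm pair}$. We claim that $Q(x,\pi^\diamond(x))\le-\rho_{\rm pair}$ at all times, for every state $x$ reachable under $\pi^\diamond$. This holds initially. An update of such an entry involves a cost of at most $-\rho_{\rm pair}$ and the value $W(x')$ of a reachable state, so it preserves the claim. Hence $\widehat\rho_t\in[\rho_{\rm pair},1]$.

*Violation.* Let $D_t$ be the total increase of $Q$ in episode $t$, so that $\sum_tD_t\le2N$. Suppose that Step 3 is executed, and that the entry visited at step $j$ rises by $\delta_j$. Before the update, $Q(x_j,a_j)=W(x_j)$. Therefore both $W(x_{j+1})$ and $g_{t,i}(x_j,a_j)$ are at most $W(x_j)+\delta_j$. By induction, every cost on the trajectory is at most $-\widehat\rho_t+D_t$.

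Write $\alpha_t=\alpha(\widehat\rho_t)$, and let $\mathbb E_t$ denote expectation given the past. Since $D_t=0$ when $\mathfrak A$ plays,

$$g_{t,i}^\top q_t\le\alpha_tL-(1-\alpha_t)\widehat\rho_tL+L\,\mathbb E_t[D_t]=L\,\mathbb E_t[D_t]\qquad\text{for all } i .$$

The right-hand side is nonnegative, so $\mathbb E[\mathcal V_T]\le2LN$.

*Regret.* The set $J$ of episodes given to $\mathfrak A$ does not depend on what $\mathfrak A$ does. Conditionally on $J$, it therefore faces a fixed sequence. Rewards are nonnegative and $\mathbb P(t\in J)\ge\alpha$, so for every $\pi$,

$$\mathbb E\sum_t r_t^\top q_t\ge\mathbb E\sum_{t\in J}r_t^\top q^\pi-\mathcal R_T\ge\alpha\sum_tr_t^\top q^\pi-\mathcal R_T .$$

*Lower bound.* Let $n=|X|-2L+2\ge|X|/3$. From $x_0$, the process moves to one of $n$ states uniformly at random. In each of them, one uniformly chosen action leads to a safe corridor, and the others lead to a trap corridor. Each of the $L-2$ steps in the trap costs $1$, and all other costs are $-1$.

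The learner can succeed on its $j$-th visit to a state only if the safe action is among the first $j$ actions it would try there under repeated failure. This has probability at most $j/|A|$. For $t\le n|A|/8$, the success probability in episode $t$ is thus at most $(1+(t-1)/n)/|A|\le1/4$. Each such episode has expected cost at least $-2+(L-2)/2\ge L/4$. ∎

### B.2 Results on the Moment Problem

**Proof of Lemma 4.2.** The density of $(u,u',\sigma)$ is proportional to $e^{-H}$, where

$$H=\tfrac12\big\|(u/\sigma,\ u'/\sigma,\ 0)-\sigma^b(1,1,1)\big\|^2 .$$

Let $\Theta\ge1$ be the random variable of Lemma C.1, and let $\lambda=\Theta/(1+\Theta)$. Define $\gamma\in(0,1)$ by $(1-\gamma)^2=1-\mathbb E[\lambda(1-\lambda)]/9$. Since $\mathbb E[(1+\Theta)^{1/4}]<\infty$, dominated convergence provides $b\in(0,1/8)$ such that

$$\tfrac32\,\mathbb E\big[((1+\Theta)^b-1)^2\big]\le\gamma^2. \tag{1}$$

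*Step 1: a ray along which $H$ does not increase on average.* Fix $u$, and view $H$ as a function of $z=(u',\sigma)$. For a point with $u'<0$, put $\zeta=\sigma^b$ and

$$z_\theta=(u'+\theta\sigma\zeta,\ (1+\theta)\sigma),\qquad v=(u/\sigma-\zeta,\ u'/\sigma-\zeta,\ -\zeta),\qquad v'=(-\zeta,\ 0,\ -\zeta).$$

Then $H(z)=\|v\|^2/2$, and direct substitution gives

$$H(z_\Theta)=\tfrac12\big\|(1-\lambda)v+\lambda v'-\zeta\big((1+\Theta)^b-1\big)(1,1,1)\big\|^2 .$$

Because $u'<0$, we have $\|v\|\ge\sqrt2\,\zeta=\|v'\|$ and $\|v-v'\|\ge\zeta$. The triangle inequality then gives $\|v\|\le3\|v-v'\|$. Consequently,

$$
\begin{aligned}
\|(1-\lambda)v+\lambda v'\|^2&=(1-\lambda)\|v\|^2+\lambda\|v'\|^2-\lambda(1-\lambda)\|v-v'\|^2\\
&\le\big(1-\lambda(1-\lambda)/9\big)\|v\|^2 .
\end{aligned}
$$

Over the randomness of $\Theta$, the vector $(1-\lambda)v+\lambda v'$ thus has $L^2$ norm at most $(1-\gamma)\|v\|$. By (1) and $3\zeta^2\le\frac32\|v\|^2$, the remaining term has $L^2$ norm at most $\gamma\|v\|$. Minkowski's inequality yields

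$$\mathbb E[H(z_\Theta)]\le H(z). \tag{2}$$

*Step 2: no polynomial concentrates on $\{u'<0\}$.* Let $F$ be a polynomial in $z$. Then $\theta\mapsto F(z_\theta)$ is a polynomial as well. If $F(z)\ne0$, Lemma C.1, (2) and Jensen's inequality give

$$|F(z)|e^{-H(z)}\le\exp\mathbb E\big[\ln|F(z_\Theta)|-H(z_\Theta)\big]\le\mathbb E\big[|F(z_\Theta)|e^{-H(z_\Theta)}\big].$$

The inequality between the outer terms is trivial if $F(z)=0$.

For fixed $\theta\ge1$, the map $z\mapsto z_\theta$ is injective, takes values in $\mathbb R\times[1,\infty)$, and has Jacobian $1+\theta\ge2$. Integrating over $\{u'<0\}$, we obtain

$$\int_{u'<0}|F|e^{-H}\,dz\le\frac12\int|F|e^{-H}\,dz<\infty .$$

Let $\mathcal F$ be the linear space of functions in the statement. Rearranging and integrating over $u$ gives

$$\mathbb E\big[|F|\,\mathbb I\{u'<0\}\big]\le\mathbb E\big[|F|\,\mathbb I\{u'\ge0\}\big]\qquad\text{for all }F\in\mathcal F. \tag{3}$$

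*Step 3: duality.* By (3), the map $F\,\mathbb I\{u'\ge0\}\mapsto\mathbb E[F\,\mathbb I\{u'<0\}]$ is a well-defined linear functional of norm at most $1$ on a subspace of $L^1$. The Hahn–Banach theorem and the duality between $L^1$ and $L^\infty$ provide a measurable $f_0$, with $|f_0|\le1$, such that

$$\mathbb E[F\,\mathbb I\{u'<0\}]=\mathbb E[f_0F\,\mathbb I\{u'\ge0\}]\qquad\text{for all }F\in\mathcal F .$$

Take $f=(1+f_0)\,\mathbb I\{u'\ge0\}$. ∎

### B.3 Results on the Chain Instances

We first turn Lemma 4.2 into a hiding pair.

**Lemma B.1.** *There are constants $\kappa\in(0,1/4]$ and $C_0\in\mathbb N$ such that the following holds for all large $k$, with $M=k^{C_0}$ and $L=kM^2$. There is a pair $(Y,Z)$ of random vectors in $[-1,1]^L$ such that:*

1. *$\mathbf 1^\top Z\le0$ almost surely;*
2. *$(Y,Z)$ is $(k,10e^{-k/2})$-hiding;*
3. *for each $h\in[0,1]^L$ with $\|h\|_1\le8k$, we have $\Lambda(h)\ge M^{-2}$ with probability at least $\kappa$.*

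**Proof.** *Construction.* Draw $\sigma$ as in Lemma 4.2. A Gamma integral gives $\|\sigma^2\|_{L^k}=\mathcal O(k^{1/b})$. We can thus choose $C_0$ so that $M\ge3k\|\sigma^2\|_{L^k}$ for large $k$.

Given $\sigma$, let $U,U'\in\mathbb R^L$ have $2L$ independent entries with law $\mathcal N(\sigma^{1+b}/L,\sigma^2/L)$. Their totals $u=\mathbf 1^\top U$ and $u'=\mathbf 1^\top U'$ are distributed as in Lemma 4.2. Moreover,

$$U=u\mathbf 1/L+\sigma\xi,\qquad U'=u'\mathbf 1/L+\sigma\xi', \tag{4}$$

where $(\xi,\xi')$ is Gaussian and independent of $(u,u',\sigma)$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Independently, draw the mask

$$\Xi\sim\mathcal N(0,\Sigma),\qquad \Sigma=M^2\Pi+\frac{\mathbf 1\mathbf 1^\top}{kL^2}.$$

Its total $\mathbf 1^\top\Xi$ has variance $1/k$, and each of its entries has variance at most $M^2$. Also,

$$\|w\|_*^2:=w^\top\Sigma^{-1}w=\|\Pi w\|^2/M^2+k(\mathbf 1^\top w)^2 .$$

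Call this joint law $\mathbb P$. Expectations and $L^k$ norms below refer to it. Let $\mathbb Q$ have density $f(u,u',\sigma)$ with respect to $\mathbb P$. By Lemma 4.2, $\mathbb Q\le2\mathbb P$ is a probability measure under which $u'\ge0$ and $u$ has its original law. Put

$$\widetilde Y=\frac{\Xi-U-\mathbf 1/L}{M^2},\qquad \widetilde Z=\frac{\Xi-U'-\mathbf 1/L}{M^2}.$$

Let $\mathcal E$ be the event that $\mathbf 1^\top\Xi\le1$ and that both vectors lie in $[-1,1]^L$. Under $\mathbb Q$, define $(Y,Z)=(\widetilde Y,\widetilde Z)$ on $\mathcal E$, and $(Y,Z)=(0,0)$ otherwise.

A standard Gaussian has $L^k$ norm at most $\sqrt k$. Each entry of $\widetilde Y$ and $\widetilde Z$ therefore has $L^k$ norm at most $(M\sqrt k+M+1)/M^2\le3/\sqrt k$. By the Gaussian tail bound and Markov's inequality, for large $k$,

$$\mathbb Q(\mathcal E^c)\le2\big(e^{-k/2}+2L(3/\sqrt k)^k\big)\le4e^{-k/2}. \tag{5}$$

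*Property 1.* On $\mathcal E$, we have $M^2\,\mathbf 1^\top Z=\mathbf 1^\top\Xi-u'-1\le0$.

*Property 2.* Fix $S$ with $|S|\le k$, and let $U^S$ equal $U'$ on $S$ and $U$ elsewhere. Under $\mathbb P$, the law of $\Xi-U^S$ does not depend on $S$. We show that passing to $\mathbb Q$ barely changes it.

Let $w=U^S-u\mathbf 1/L$. Given $\sigma$,

$$\Pi w=\Pi U^S\sim\mathcal N(0,\sigma^2\Pi/L),\qquad \mathbf 1^\top w=\sum_{j\in S}(U'_j-U_j)\sim\mathcal N(0,2|S|\sigma^2/L).$$

Since $|S|/L\le M^{-2}$, it follows that

$$\big(\mathbb E\|w\|_*^k\big)^{1/k}\le\|\sigma\|_{L^k}\,\frac{\sqrt k+\sqrt2\,k}{M}\le1. \tag{6}$$

Let $\varphi$ be the density of $\Xi$. At a point $y$, the densities of $\Xi-U^S$ under $\mathbb Q$ and under $\mathbb P$ differ by

$$\mathbb E\big[(f-1)\,\varphi(y+u\mathbf 1/L+w)\big].$$

Expand $\varphi$ in $w$, around $y+u\mathbf 1/L$, up to degree $k-1$. By (4), $w$ is affine in $(u',\sigma)$ once $(u,\xi,\xi')$ is fixed. The derivatives of $\varphi$ are bounded and all moments are finite. Hence, for fixed $(y,\xi,\xi')$, the Taylor polynomial belongs to $\mathcal F$. By Lemma 4.2, it contributes zero.

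The integral form of the remainder has $L^1(dy)$ norm at most

$$\frac{\|\partial_w^k\varphi\|_{L^1}}{k!}=\frac{\|w\|_*^k\ \mathbb E|\mathrm{He}_k(G)|}{k!}\le\frac{\|w\|_*^k}{\sqrt{k!}}.$$

Here $G$ is a standard Gaussian, and the Hermite polynomial satisfies $\mathbb E[\mathrm{He}_k(G)^2]=k!$. As $|f-1|\le1$, (6) bounds the total variation between the two laws by $1/\sqrt{k!}\le e^{-k/2}$. Applying this bound and (5) to both $S$ and $\emptyset$ proves Property 2.

*Property 3.* Let $\kappa=\mathbb P(u\le-4)/2\in(0,1/4]$, which does not depend on $k$. On $\mathcal E$,

$$M^2\Lambda(h)=\mathbf 1^\top\Xi-u-1+h^\top(U-U').$$

We have $\mathbb Q(u\le-4)=2\kappa$ and $\mathbb Q(\mathbf 1^\top\Xi<-1)\le e^{-k/2}$. Chebyshev's inequality gives

$$\mathbb Q\big(|h^\top(U-U')|>1\big)\le4\,\mathbb E[\sigma^2]\,\|h\|_2^2/L\le32\,\mathbb E[\sigma^2]/M^2 .$$

Together with (5), these bounds show that $M^2\Lambda(h)\ge1$ with probability at least $\kappa$, for large $k$. ∎

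Next, we show that a hiding pair keeps the learner away from the hidden path. Let $h_t\in[0,1]^L$ list the occupancies of the hidden pairs under $q_t$.

**Lemma B.2.** *On the chain instance of a $(k,\eta)$-hiding pair, every algorithm satisfies, for each $t\le T$,*

$$\Pr(\|h_t\|_1>2k)\le\frac{LT}{k}\left(\eta+\Big(\frac{eL}{kK}\Big)^k\right).$$

*This remains true if we add further decoy actions, or a branch from $x_0$ with constant rewards and costs.*

**Proof.** Let $S_t$ be the set of steps at which the hidden action is played in episode $t$. Given the past and $a^\star$, this set is independent of the current costs.

Consider a second run, in which each episode spent on the chain shows the learner a fresh copy of $Y$. In that run the actions are independent of $a^\star$. Thus $|S_t|>k$ has probability at most $\binom LkK^{-k}\le(eL/(kK))^k$.

Couple the two runs. As long as they agree and $|S_t|\le k$, their next observations can be made equal except with probability $\eta$. In the real run, therefore,

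$$\Pr(|S_t|>k)\le T\big(\eta+(eL/(kK))^k\big).$$

Finally, $\|h_t\|_1$ is the conditional mean of $|S_t|\le L$. Whenever it exceeds $2k$, the conditional probability of $|S_t|>k$ is at least $k/L$. ∎

### B.4 Lower Bounds for the Path Margin

**Proof of Theorem 4.3.** Set $k=\lceil4\ln T\rceil$ and $\alpha=\alpha(\rho)$. Take the chain instance of Lemma B.1 with $K=8M^2$ and zero rewards, and replace each cost $y$ by $(1-\rho)y-\rho\in[-1,1]$. The hidden path now costs at most $-\rho L$ in every episode.

Add one more action. At $x_0$, it starts a separate corridor in which all $L$ steps have reward and cost $1$. At the other states of the chain, it is a decoy. The unconstrained optimum earns $L$ per episode, and $L,|X|,|A|$ are polynomial in $k$.

Let $p_t$ be the probability of entering the corridor, and define

$$s_t=(1+\rho)L(p_t-\alpha)\le L,\qquad \delta=\frac{1-\rho}{4M^2}.$$

Then $\sum_ts_t=-(1+\rho)\,\alpha\text{-}R_T$. Condition on the past and on $a^\star$, and suppose that $\|h_t\|_1\le2k$. We claim that

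$$\mathbb E_t\big[[g_t^\top q_t]^+\big]\ge\kappa(s_t+\delta). \tag{7}$$

If $p_t>3/4$, then $g_t^\top q_t\ge L/2\ge\kappa(s_t+\delta)$. Otherwise,

$$g_t^\top q_t=s_t+(1-p_t)(1-\rho)\,\Lambda\Big(\frac{h_t}{1-p_t}\Big),$$

and the argument of $\Lambda$ has $\ell_1$ norm at most $8k$. By Property 3, $g_t^\top q_t\ge s_t+\delta$ with probability at least $\kappa$. This proves (7).

If instead $\|h_t\|_1>2k$, then (7) fails by at most $L$. Since $eL/(kK)=e/8\le1/e$, Lemma B.2 bounds the probability of this event by $11M^2Te^{-k/2}\le11M^2/T$. Summing over episodes, for $T\ge T_0(\rho)$,

$$\mathbb E\big[\mathcal V_T+\kappa(1+\rho)\,\alpha\text{-}R_T\big]\ge\kappa\delta T-11LM^2\ge\kappa\delta T/2 .$$

The same inequality holds for some fixed realization of the instance. As $\kappa(1+\rho)\le1$, either $\mathbb E[\mathcal V_T]$ or $\mathbb E[\alpha\text{-}R_T]$ is then at least $\kappa\delta T/4\ge T/(\ln T)^C$. For $\rho=0$ we have $\alpha\text{-}R_T\le0$, so it must be the former. ∎

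**Proof of Theorem 4.4.** Let

$$c=\lceil8/(1-\rho)\rceil,\qquad k=\lceil2\ln T/\ln n\rceil\le3\ln T/\ln n,\qquad L=ck,\qquad p=1/(12c).$$

Let $B$ have $L$ independent Bernoulli$(p)$ entries, and independently draw $B'$ from Lemma C.2. The pair $Y=2B-\mathbf 1$, $Z=2B'-\mathbf 1$ is $(k,0)$-hiding, and $\mathbf 1^\top Z\le4k-L\le-\rho L$.

Take $K=n\ge(2ec^2)^2$. Lemma B.2 gives

$$\Pr(\|h_t\|_1>2k)\le cT(ec/n)^k\le cT\,n^{-k/2}(2c)^{-k}\le1/2 .$$

Independently of $h_t$, we have $Y=\mathbf 1$ with probability $p^L$. If also $\|h_t\|_1\le2k$, then $\Lambda(h_t)\ge L-4k\ge L/2$. Hence

$$\mathbb E[\mathcal V_T]\ge\tfrac14LT\,(12c)^{-ck}\ge\tfrac14L\,T^{1-3c\ln(12c)/\ln n}.$$

∎

### B.5 Upper Bound for the Path Margin

**Proof of Theorem 4.5.** The regret bound follows as in Theorem 4.1. Let $q'_t$ be the occupancy measure proposed by the two-phase routine, and write $\alpha=\alpha(\rho)$. Then

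$$g_{t,i}^\top q_t\le\alpha L+(1-\alpha)g_{t,i}^\top q'_t=(1-\alpha)(g_{t,i}^\top q'_t+\rho L).$$

Thus $\mathbb E[\mathcal V_T]$ is at most the expected sum of the charges $\sum_i[g_{t,i}^\top q'_t+\rho L]^+$ over the episodes that the routine plays. We condition on the set of those episodes. Each charge is at most $2mL$.

*Model phase.* Call $\widehat P$ *accurate* if it is within total variation $\varepsilon/L$ of $P$ on all known pairs. By Hoeffding's inequality and a union bound over pairs and subsets of $X$, it is accurate throughout with probability at least $1-1/T$. Episodes played with an inaccurate model thus contribute at most $2mL$ in expectation.

While $\widehat P$ is accurate, the laws under $P$ and $\widehat P$ of a trajectory stopped at its first unknown pair are within total variation $\varepsilon$. Each episode of the phase then meets an unknown pair with probability at least $\varepsilon$. This can happen at most $Nn_0$ times, so the expected number of such episodes is at most $Nn_0/\varepsilon$. When the phase ends, the two trajectory laws of every deterministic policy are within $3\varepsilon$.

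*Hedge phase.* Let $\phi_\pi(\mathbf e)$ be the true probability that $\mathbf e\subseteq\tau$. Expanding the power,

$$\ell_t(\pi):=\frac1m\sum_i\mathbb E_{\tau\sim\pi}\big[(1+\rho+g_{t,i}(\tau)/L)^d\big]=\sum_{\mathbf e}c_t(\mathbf e)\phi_\pi(\mathbf e).$$

For $y\ge-1$, we have $[y]^+\le(1+y)^d/d$. By Jensen's inequality, the charge of a policy $\pi$ is therefore at most $mL\,\ell_t(\pi)/d$. A deterministic policy attaining $\rho_{\rm path}$ has $\ell_t\le e^{-\Delta d}$ for all $t$.

Put $D=(3N)^d\le T^{1/8}$. The ratio in the definition of $\widehat\ell_t$ lies in $[0,1]$, and $|\widehat\phi-\phi|\le3\varepsilon$. Hence

$$0\le\widehat\ell_t(\pi)\le D/\varepsilon,\qquad \big|\mathbb E_t[\widehat\ell_t(\pi)]-\ell_t(\pi)\big|\le6\varepsilon D .$$

There are at most $e^N$ deterministic policies. With its standard tuning, Hedge thus has regret at most $(D/\varepsilon)\sqrt{TN}$ on the estimates (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The expected total true loss of its distributions is at most

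$$Te^{-\Delta d}+12\varepsilon DT+(D/\varepsilon)\sqrt{TN}\le Te^{-\Delta d}+13\sqrt N\,T^{7/8}.$$

By convexity of the charge, exploration adds at most $2mL\varepsilon$ per episode. Altogether,

$$\mathbb E[\mathcal V_T]\le\frac{mL}{d}\Big(Te^{-\Delta d}+13\sqrt N\,T^{7/8}\Big)+2mL\Big(1+\frac{Nn_0}{\varepsilon}+\varepsilon T\Big).$$

∎

### B.6 Results on the Mean Margin and the Stochastic Setting

**Proof of Proposition 4.7.** Let $j=\lfloor n(1-\rho)/2\rfloor$, and draw a uniform set $I$ of $n$ actions. In each episode, $j$ uniformly chosen actions of $I$ cost $1$, and the rest of $I$ cost $-1$. All actions outside $I$ share one cost, equal to $1$ with probability $j/n$ and to $-1$ otherwise. The uniform distribution on $I$ always costs at most $-\rho$.

Every action has the same cost distribution, so $q_t$ is independent of $I$ and $\mathbb E[q_t(I)]=1/n$. When the shared cost is $1$, we have $g_t^\top q_t\ge1-2q_t(I)$. Each episode thus contributes at least $\frac jn(1-\frac2n)\ge\frac{1-\rho}2-\frac2n$. ∎

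**Proof of Proposition 4.8.** Take $L=1$ and two actions. The first has zero reward and zero cost. The second has reward $1$ and i.i.d. costs in $\{\pm1\}$ with mean $\epsilon$. Let $p_t$ be the probability of playing it.

For $\epsilon=0$, the second action is feasible in the mean, so $\mathbb E\sum_tp_t\ge3T/4$. It follows that $\mathbb E[\mathcal V_T]\ge3T/8$.

For $\epsilon=1/(4\sqrt T)$, Pinsker's inequality shows that the law of the cost sequence moves by at most $1/4$ in total variation. Then $\mathbb E\sum_tp_t\ge T/2$, and $\mathbb E[V_T]\ge\epsilon T/2=\sqrt T/8$. ∎

## C Technical Lemmas

**Lemma C.1.** *Let $\Theta=1+\mathcal C^2$, where $\mathcal C$ is a standard Cauchy variable. Every nonzero univariate polynomial $F$ satisfies $\ln|F(0)|\le\mathbb E\ln|F(\Theta)|$.*

**Proof.** For real $x,y$, the Poisson formula for the half-plane gives

$$\mathbb E\ln|\mathcal C-(x+\mathrm iy)|=\tfrac12\ln\big(x^2+(1+|y|)^2\big)\ge\ln|\mathrm i-(x+\mathrm iy)| .$$

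Apply this to each linear factor of $s\mapsto F(1+s^2)$, whose value at $s=\mathrm i$ is $F(0)$. ∎

**Lemma C.2.** *Let $L\ge8k$ and $p=k/(12L)$. There is a random vector $B'\in\{0,1\}^L$ with at most $2k$ ones, any $k$ entries of which are independent Bernoulli$(p)$ variables.*

**Proof.** Let $\mu$ be the Binomial$(L,p)$ law, and let $l_0,\dots,l_k$ be the Lagrange polynomials for the nodes $0,\dots,k$. Define $\nu$ on $\{0,\dots,2k\}$ by

$$\nu_i=\mu_i+\sum_{j>2k}\mu_j\,l_i(j)\quad\text{for } i\le k,\qquad \nu_i=\mu_i\quad\text{for } k<i\le2k .$$

Then $\nu$ and $\mu$ integrate all polynomials of degree at most $k$ identically. For $j>k$, we have $|l_i(j)|=\binom ji\binom{j-i-1}{k-i}\le\binom ji2^{j-i}$. Writing $r=j-i$,

$$\frac1{\mu_i}\sum_{j>2k}\mu_j|l_i(j)|\le\sum_{r>k}\binom Lr\Big(\frac{2p}{1-p}\Big)^r\le\sum_{r>k}\Big(\frac{2eLp}{(1-p)r}\Big)^r\le\sum_{r>k}2^{-r}\le1 .$$

So $\nu$ is a probability distribution. Draw the number of ones from $\nu$ and place them uniformly at random. Any $j\le k$ given entries all equal one with probability

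$$\sum_i\nu_i\binom ij\Big/\binom Lj=p^j .$$

By inclusion–exclusion, these probabilities determine the joint law of any $k$ entries. ∎
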